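# The Optimal Burn-in of Model-Free Methods for Low-Variance MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

We give matching upper and lower bounds on the additive "burn-in" term in problem-dependent guarantees for solving discounted Markov decision processes in small space. Consider an MDP with $A_{\rm tot}$ state-action pairs and horizon $H=(1-\gamma)^{-1}$, accessed through a generative model. Suppose the optimal value of the next state has variance at most $\bar\sigma^2$ under every action, and let $\Lambda=H^2\bar\sigma^2\varepsilon^{-2}$. The bound stated by Jin, Karmarkar, Sidford and Wang for truncated variance-reduced value iteration is then $\tilde O(A_{\rm tot}(\Lambda+H^2))$ samples in $O(A_{\rm tot})$ space.

We show that in $\tilde O(A_{\rm tot})$ space the $H^2$ can be lowered to $H$ and no further. Every algorithm with this much space, however adaptive, needs $\Omega(A_{\rm tot}H)$ samples on a family with $\Lambda=\tilde O(H^{4/5})$. On the same family, a generic method that keeps its samples finds $\varepsilon$-optimal values from $\tilde O(A_{\rm tot}H^{4/5})$ samples and an $\varepsilon$-optimal policy from $\tilde O(A_{\rm tot}H^{14/15})$. Thus the gap between model-free and model-based methods, recently closed in the minimax sense, cannot be closed for problem-dependent bounds.

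## 1 Introduction

Markov decision processes are the standard model of sequential decisions with random outcomes, and the basic setting in which the costs of reinforcement learning are studied. This paper concerns two of these costs, samples and memory.

We consider a tabular *discounted MDP (DMDP)* with states $\mathcal S$, $A_{\rm tot}$ state-action pairs, known rewards $r\in[0,1]$, and discount $\gamma\in[1/2,1)$. We write $H=(1-\gamma)^{-1}$. The transition matrix $P$ is unknown, but a *generative model* returns a fresh next state for any queried pair. A value vector $v$ is *$\varepsilon$-optimal* if $\|v-v^\star\|_\infty\le\varepsilon$. A deterministic policy $\pi$ is $\varepsilon$-optimal if its value $v^\pi$ is. Following [JKSW24], a method is *model-free* if it uses $\tilde O(A_{\rm tot})$ space. Here $\tilde O$ hides factors polylogarithmic in $A_{\rm tot}$, $H$, $\varepsilon^{-1}$ and the inverse failure probability $\delta^{-1}$.

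The worst case is now understood. Model-based methods, which keep their samples, need $\tilde\Theta(H^3\varepsilon^{-2})$ samples per pair [AMK13, AKY20, LWCGC20, ZC26]. Model-free methods first matched this up to an additive $H^3$ [SWWYY18]. Truncation and recursive variance reduction lowered that term to $H^2$ [JKSW24], and Chen, Lu and Zhang recently removed it [CLZ26].

However, $H^3\varepsilon^{-2}\ge H$ for all $\varepsilon\le H$, so worst-case bounds cannot detect an additive cost of $H$. Such a cost shows only on easier instances. For these, [JKSW24, Theorem 4.1] states a bound of $\tilde O(V^2\varepsilon^{-2}+H^2)$ per pair, where $V$ measures the noise in $v^\star$ along optimal trajectories. *How far can this additive term be lowered? Is any part of it caused by the restriction on memory?*

### 1.1 Our results

Let $\sigma_v(s,a)$ be the variance of $v$ at the state following $(s,a)$. We consider DMDPs with $\sigma_{v^\star}(s,a)\le\bar\sigma^2$ for all pairs, where $\bar\sigma$ is given, and put
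$$\Lambda=H^2\bar\sigma^2\varepsilon^{-2}.$$
This class was studied for policy evaluation in [PW21]. On it one may take $V=H\bar\sigma$, so the bound above reads $\tilde O(\Lambda+H^2)$. Our main result is a lower bound.

**Theorem 1.1.** *Let $H$ be sufficiently large, $1\le m\le H/\log^{10}H$, and $0<\varepsilon\le H/4$. There is a family of DMDPs that differ only in $P$, with $A_{\rm tot}=H^{O(1)}$ and $\Lambda\le10\,m^{1/5}H^{4/5}\log H$, for which the following holds. For every algorithm with $mA_{\rm tot}$ bits of memory and at most $10^{-6}A_{\rm tot}H$ samples, there is a member on which it outputs $\varepsilon$-optimal values or an $\varepsilon$-optimal policy with probability at most $1/10$.*

The algorithm may be randomized, computationally unbounded, and fully adaptive in its queries. Taking $m$ polylogarithmic shows that no model-free method achieves $\tilde O(\Lambda+H^{1-c})$ for a constant $c>0$. The next theorem, which uses [CLZ26] as a subroutine, shows that this is tight.

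**Theorem 1.2.** *There is an algorithm that, with probability $1-\delta$, returns $\varepsilon$-optimal values and an $\varepsilon$-optimal policy using $\tilde O(A_{\rm tot}(\Lambda+H))$ samples and $\tilde O(A_{\rm tot})$ space.*

Without the memory restriction, the additive $H$ can be avoided on the whole class.

**Theorem 1.3.** *There is a model-based algorithm that, with probability $1-\delta$, returns $\varepsilon$-optimal values from $\tilde O(1+\Lambda)$ samples per pair, and an $\varepsilon$-optimal policy from $\tilde O(1+\Lambda+\Lambda^{1/3}H^{2/3})$ samples per pair.*

The statement about values is a direct extension of the median-of-means estimator of [PW21]. The statement about policies needs a further argument.

*Table 1: Samples per pair, omitting logarithmic factors.*

| Result | Samples per pair | Model-free |
|---|---|---|
| [JKSW24, Theorem 1.1] | $H^3\varepsilon^{-2}+H^2$ | Yes |
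| [CLZ26] | $H^3\varepsilon^{-2}$ | Yes |
| [JKSW24, Theorem 4.1], as stated | $\Lambda+H^2$ | Yes |
| **Theorem 1.2** | $\Lambda+H$ | Yes |
| **Theorem 1.1** (lower bound) | $H$, once $\Lambda\ge H^{4/5}$ | Yes |
| **Theorem 1.3** (values) | $1+\Lambda$ | No |
| **Theorem 1.3** (policies) | $1+\Lambda+\Lambda^{1/3}H^{2/3}$ | No |

Theorem 1.1 also applies well beyond nearly linear space. For $0<c<1/5$ and $\Lambda=H^{1-c}$, it shows that saving any polynomial factor over $H$ samples per pair requires $H^{1-5c-o(1)}$ bits per pair.

**The choice of variance parameter.** We bound the variance under every action, whereas $V$ involves only optimal actions. Some such strengthening is needed. Proposition 4.4 shows that $\Omega(H^2/\varepsilon)$ samples can be necessary even when $V=0$. Hence [JKSW24, Theorem 4.1], as stated in the May 2024 version, needs an extra term. This does not affect the main theorems of that paper.

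**Comparison with other lower bounds.** Earlier separations between model-based and model-free learning restrict the learner to a class of value functions [SJKAL19], or compare particular algorithms in linear control [TR19]. Theorem 1.1 is tabular and restricts only the number of stored bits. Memory-sample lower bounds are known for hidden biases and correlations [Sha14, DS18] and for parity learning [Raz16]. The difficulty here is that the learner chooses among many distributions and has room to study any one of them in full.

### 1.2 Overview of approach

**Forcing many passes.** We hide a chain of $K$ useful actions, called links, that leads to a rewarding state. A link behaves like a useless action except in a $1/N$ fraction of its samples, which we call marked. An agent may retry until it gets a marked outcome, so crossing a link takes about $N$ steps and has variance $O(N)$. We take $NK\approx H$. Once a link is known, a pass of $\tilde O(N)$ samples per pair finds the next one. A model-based method reuses one pass $K$ times. We want a model-free method to need $K$ fresh passes.

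**Hiding the links behind a table.** If a link could be recognized from its own samples, a learner could examine the pairs one at a time. We therefore let a marked sample be an entry of a large random table, and an unmarked sample be a random guess at an entry. The table is spread over other actions, about $N$ entries to each. One pass reads it, but it does not fit in memory. This use of a long random string recalls bounded-storage cryptography [Mau92].

**Short windows.** The learner has time to read the table many times. As in [BC82], we therefore cut its run into short windows. Each window is an asymmetric communication problem [MNSW98]. Little is known about the table during the window, and little is remembered about the window's samples afterwards. We show that marked samples from distant links then barely affect the memory, even jointly with the *entire* table. This joint statement allows us to sum over windows.

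**The algorithms.** For Theorem 1.2 we turn the residual of an optimistic value estimate into a probability of termination. Halving the error then becomes a bounded-reward problem at accuracy $\Theta(H)$. For Theorem 1.3 we solve a median-of-means Bellman equation.

### 1.3 Notation and paper outline

**DMDPs.** Vector operations are entrywise, and scalars stand for constant vectors. $\mathcal T$ is the Bellman operator. A superscript $\pi$ on $P$, or on a vector indexed by pairs, restricts it to the actions of $\pi$. We write $G^\pi=(I-\gamma P^\pi)^{-1}$.

**Distributions.** Logarithms are in base 2. Put ${\rm BC}(\mu,\nu)=\sum\sqrt{\mu\nu}$ and $h^2=2-2\,{\rm BC}$. We use the standard facts that $h$ is a metric, ${\rm TV}\le h$, $h^2\le\min\{2,{\rm KL}\}$, and merging outcomes cannot decrease ${\rm BC}$. The symbol $\mathsf u$ denotes a uniform law.

**Space.** In the lower bound, a *configuration* consists of the memory contents and the number of queries made so far. The next query and the final output are arbitrary functions of the configuration and a free random seed. The next configuration may also depend on the new sample. In the upper bounds we count stored numbers, as in [JKSW24, CLZ26].

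**Outline.** Section 2 builds the instances and Section 3 proves Theorem 1.1. Section 4 gives the algorithms.

## 2 Hard instances

In this section we construct the family for $\varepsilon=H/4$. Other accuracies follow by rescaling the reward. Set
$$K=\big\lfloor (H/m)^{1/5}/\log H\big\rfloor .$$
Let $N$ be the largest power of two that is at most $H/(100K)$, and let $b$ be the least power of two that is at least $H^4$. Put
$$q=b^2,\qquad R=q^5/N,\qquad \rho=2(K+1)/b\le H^{-3}.$$

**States.** There are four kinds.

- A *point* is an element of $\mathbb F_q^2$.
- A *hub* is the graph of a polynomial of degree at most 2 over $\mathbb F_q$. There are $q^3$ hubs, each with $q$ points. Each point lies on $q^2$ hubs, and two hubs share at most two points.
- A *spoke* is a pair $(p,\beta)$, where $p$ is a point and $\beta\in[b]$.
- An *offer* is a pair $\langle s,y\rangle$. Either $s$ is a hub and $y$ is a spoke whose point lies on $s$, or $s$ is a spoke and $y$ is a point.

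An action at $s$ *offers* $y$ when it leads to $\langle s,y\rangle$. Fix a hub $x_0$ and a partition of the hubs into *blocks* of size $Nb$.

**Hidden data.** The *table* $F$ assigns a label $F(p,x)\in[b]$ to every point $p$ and hub $x$. We call $(p,x)$ a *cell*. The *links* are $\ell_i=(x_i,a_i)$ for $1\le i\le K$, where $x_0,\dots,x_K$ are distinct hubs and $a_i\in[q^2/N]$.

**Actions.**

1. An offer $\langle s,y\rangle$ has two deterministic actions, one leading to $y$ and one back to $s$.
2. A point has a deterministic action to each hub through it.
3. A spoke $(p,\beta)$ has one action for each block $B$, with *list* $\{x\in B:F(p,x)=\beta\}$. The action picks a uniform hub from the list and offers a uniform point of that hub. If the list is empty, it offers a uniform point.
4. A hub $x$ has $q^2/N$ actions. Each offers $(p,\beta)$ with $p\in x$ and $\beta\in[b]$ uniform, with one exception. Each sample of link $\ell_i$ is *marked* independently with probability $1/N$, and a marked sample has $\beta=F(p,x_{i-1})$.
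5. The hub $x_0$ has an additional self-loop with reward 1. All other rewards are 0.

Items 3 and 4 each contribute $R$ pairs. We call those of item 4 *hub pairs*. The remaining items contribute $4q^4b+q^4+1\le R$ pairs, so $2R\le A_{\rm tot}\le3R$.

**The prior.** Draw $F$ and the sequence of links uniformly and independently. Conditionally on $\ell_1,\dots,\ell_j$, every hub pair $\ell$ and hub $x'$ satisfy
$$\Pr[\ell_i=\ell]\le\frac2R\quad(i>j),\qquad \Pr[\ell_i=\ell,\ x_{i-1}=x']\le\frac{2}{q^3R}\quad(i>j+1).\tag{1}$$
Call an instance *regular* if:

- **(R1)** every list has between $1$ and $2N$ hubs;
- **(R2)** for all $j\ge1$ and $i\ne j-1$, at most $2q/b$ points $p\in x_j$ have $F(p,x_i)=F(p,x_{j-1})$.

These counts are binomial with means $N$ and $q/b=b$. By Chernoff's bound, regularity fails with probability at most $2Re^{-N/3}+K^2e^{-b/3}=o(1)$. Our family consists of the regular instances.

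The following lemma shows that these instances have low variance and that solving one reveals the end of its chain.

**Lemma 2.1.** *In a regular instance:*

*(a) $v^\star(x_i)\ge0.9H$ for $0\le i\le K$, and $v^\star(x)<1$ for every other hub $x$.*

*(b) If $\pi(x_K)\ne a_K$, then $v^\pi(x_K)<1$.*

*(c) Every pair has $\sigma_{v^\star}(s,a)\le31N$.*

*Proof.* Let $\lambda=\gamma^{-2}-1\in[2/H,3/H]$. Consider an action at $s$ that offers a random $y$, and put $\Gamma=(v^\star(y)-v^\star(s))_+$. The action's value is $\gamma^2(v^\star(s)+\mathbb E\Gamma)$. Hence $\mathbb E\Gamma\le\lambda v^\star(s)\le3$. If $s\ne x_0$, the first inequality is tight for some action. This gives two rules.

- **(A)** If some action at $s$ offers a state of value at least $t$ with probability at least $\mu$, then $v^\star(s)\ge t-3/\mu$.
- **(B)** If $s\ne x_0$ and each action at $s$ offers a state of value above $v^\star(s)$ with probability at most $\rho$, then $v^\star(s)\le\rho H/\lambda<1$.

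(a) Every point of a hub $x$ has value at least $v^\star(x)-1$. By (R1) and (A),
$$v^\star(y)\ge v^\star(x)-7N\quad\text{whenever $x$ is in a list of the spoke $y$.}\tag{2}$$
Applying (A) to the marked samples of $\ell_i$ gives
$$v^\star(x_i)\ge v^\star(x_{i-1})-10N.\tag{3}$$
Since $v^\star(x_0)=H$ and $10NK\le H/10$, the first claim follows.

Call the hubs $x_i$, their points, and all spokes $(p,F(p,x_i))$ *live*. Call the other hubs, points and spokes *dead*. An unmarked sample of a hub pair offers a live spoke with probability at most $(K+1)/b\le\rho$. The lists of a dead spoke contain only dead hubs, so its actions offer a live point with probability at most $2(K+1)/q\le\rho$.

Take a dead state of largest value. If it is a hub or spoke, its value is below 1 by (B). If it is a point, its value is $\gamma$ times that of a dead hub, and so is 0. Thus all dead states have value below 1.

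(b) For the spoke $y$ offered by $\pi(x_K)$, we have $v^\pi(x_K)\le\gamma^2\,\mathbb E\max\{v^\pi(x_K),v^\star(y)\}$. If $v^\pi(x_K)\ge1$, only a live $y$ can exceed it. Then $\lambda v^\pi(x_K)\le\rho H$, a contradiction.

(c) Deterministic actions have variance 0. For the others it suffices to show $\Pr[\Gamma>10N]\le\rho$, since the variance is then at most $\mathbb E\Gamma^2\le30N+\rho H^2\le31N$. There are three cases.

First, an unmarked sample of a hub pair has $\Gamma\le1$ unless it offers a live spoke.

Second, suppose a spoke action picks the hub $x$. Except with probability $\rho$, the offered point lies on no live hub other than possibly $x$. Its value is then at most $\max\{v^\star(x),1\}$, and (2) gives $\Gamma\le7N$.

Third, let $y$ be the spoke offered by a marked sample of $\ell_i$. By (R2), except with probability $\rho$, the only live hub in the lists of $y$ is $x_{i-1}$. In that event, by the second case, each action at $y$ offers a value above $v^\star(x_{i-1})$ with probability at most $\rho$. So (B) rules out $v^\star(y)>v^\star(x_{i-1})$, and (3) gives $\Gamma\le10N$. ∎

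## 3 Model-free lower bound

In this section we prove Theorem 1.1. We begin with three general lemmas. The first is a form of Shearer's inequality [CGFS86].

**Lemma 3.1.** *Let $\nu$ be a law on a finite product set. Let $J$ be a random set of coordinates containing each one with probability at most $t$. Then the marginal $\nu_J$ satisfies $\mathbb E\,{\rm KL}(\nu_J\|\mathsf u)\le t\,{\rm KL}(\nu\|\mathsf u)$.*

*Proof.* Expand both divergences by the chain rule. Conditioning reduces entropy, so the term of each $i\in J$ in ${\rm KL}(\nu_J\|\mathsf u)$ is at most its nonnegative term in ${\rm KL}(\nu\|\mathsf u)$. Now average over $J$. ∎

The second lemma will separate what is remembered about the samples from what is known about the table.

**Lemma 3.2.** *Let $\nu$ be a law on a finite set, let $\chi$ be a random probability density with respect to $\mathsf u$, and put $\omega=\mathsf u\cdot\mathbb E\chi$. Then*
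$$\mathbb E\Big(\sum\nu\chi\Big)^{1/2}\ge1-2h^2(\nu,\mathsf u)-2h^2(\omega,\mathsf u).$$

*Proof.* Since $\sum\mathsf u\chi=1$, Cauchy–Schwarz gives $(\sum\nu\chi)^{1/2}\ge\sum\chi\sqrt{\nu\mathsf u}$. The right side has expectation $\sum\omega\sqrt{\nu/\mathsf u}$. By Cauchy–Schwarz again,
$${\rm BC}(\omega,\nu)^2\le\Big(\sum\omega\sqrt{\nu/\mathsf u}\Big)\Big(\sum\sqrt{\nu\mathsf u}\Big)\le\sum\omega\sqrt{\nu/\mathsf u}.$$
Finish with ${\rm BC}^2\ge1-h^2$ and the triangle inequality for $h$. ∎

The third is a weak form of Hellinger subadditivity (compare [Jay09]).

**Lemma 3.3.** *Let $\mathsf P,\mathsf Q$ be laws of a finite sequence, with conditional laws $\mathsf P_w,\mathsf Q_w$ for the $w$-th term given the past. Put $d_w=1-{\rm BC}(\mathsf P_w,\mathsf Q_w)$. If $\mathbb E_{\mathsf P}\sum_wd_w\le\Delta\in(0,1)$, then ${\rm TV}(\mathsf P,\mathsf Q)\le3\Delta^{1/3}$.*

*Proof.* Put $\xi=\Delta^{2/3}$. Let $\mathsf Q'$ use $\mathsf Q_w$ while $d_1+\dots+d_w\le\xi$, and $\mathsf P_w$ afterwards. Along every sequence, the product of the conditional coefficients ${\rm BC}(\mathsf P_w,\mathsf Q'_w)$ is at least $1-\xi$. Backward induction gives ${\rm BC}(\mathsf P,\mathsf Q')\ge1-\xi$, so ${\rm TV}(\mathsf P,\mathsf Q')\le\sqrt{2\xi}$.

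The laws $\mathsf Q$ and $\mathsf Q'$ agree on sequences with $\sum d_w\le\xi$, and these have $\mathsf P$-probability at least $1-\Delta/\xi$. Hence $\mathsf Q(E)\ge\mathsf P(E)-\Delta/\xi-\sqrt{2\xi}$ for every event $E$. ∎

**Windows.** Let $W$ be the least power of two that is at least $K^2\log^2H$. Put
$$\eta=\frac1{128W},\qquad\tau=\eta q^5,\qquad T=\frac{KW\tau}2=\frac{KNR}{256}\ge10^{-6}A_{\rm tot}H.$$
Fix an algorithm with $mA_{\rm tot}$ bits and fix its seed. Pad its run to exactly $T$ queries, and cut it into *windows* of $\tau$ queries. Let
$$M=(m+\log(T+1))A_{\rm tot}=O(mR\log H).$$
There are at most $2^M$ configurations. There are also at most $2^M$ vectors recording how often each pair is queried in a window.

We will consider modified runs in which only some links are *active*. Samples of an inactive link are never marked. The next lemma, the main step of the proof, shows that deactivating distant links hardly changes the outcome of one window.

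**Lemma 3.4.** *Fix $j<K$ and $\ell_1,\dots,\ell_j$. Let $F$ be uniform and let $Z$ be a starting configuration, arbitrarily correlated with $F$. Draw $\theta=(\ell_{j+1},\dots,\ell_K)$ from its conditional prior, independently of $(F,Z)$.*

*Call a marked sample of $\ell_{j+1}$ a* hit. *The* record *of a window is its final configuration together with whether a hit occurred. Given $(Z,F,\theta)$, let $\mathsf P$ be the law of the record with only $\ell_1,\dots,\ell_{j+1}$ active, and $\mathsf Q$ its law with all links active. Then*
$$\mathbb E\,[1-{\rm BC}(\mathsf P,\mathsf Q)]=O\big(K(\eta^2\log H+Mq^{-5}+q^{-1/4})\big).$$

*Proof.* **Step 1: a product structure.** Consider the *base run* of the window, in which only $\ell_1,\dots,\ell_j$ are active. Draw in advance a tape of $\tau$ samples for each pair, and answer its queries by reading that tape in order. Call the hub pairs other than $\ell_1,\dots,\ell_j$ *free*, and let $Y$ be their tapes. Then $Y$ is uniform and is independent of $F$, $Z$ and the other tapes.

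The *transcript* $\Pi$ consists of $Z$, the final configuration, the number $n(\ell)$ of queries to each pair $\ell$, and all entries read from non-free tapes.

The event that $\Pi$ takes a given value is an intersection of two events. The first says that $Z$ and the initial parts of the non-free tapes are as specified. The second says that the algorithm, run on these specified data and on $Y$, yields the specified counts and final configuration. The second event depends only on $Y$, and only on the positions that the counts say are read. Hence **$Y$ and $F$ are independent given $\Pi$.** Let $\nu$ be the law of $Y$ given $\Pi$.

Given $Z$ and the non-free tapes, $\Pi$ is determined by the counts and the final configuration. Also, $\Pi$ has entropy at most $3M+\tau\log|\mathcal S|$. Therefore
$$I(Y;\Pi)\le2M,\qquad I(F;\Pi)\le3M+\tau\log|\mathcal S|.\tag{4}$$

**Step 2: likelihood ratios.** Given $(\Pi,\theta)$, let $J$ contain each read position on the tapes of $\ell_{j+2},\dots,\ell_K$ independently with probability $1/N$. A marked entry $(p,\beta)$ on the tape of $\ell_i$ has density $b\cdot\mathbf 1[\beta=F(p,x_{i-1})]$ with respect to a uniform entry. Let $\chi_J$ be the product of these densities over $J$, and put
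$$L_J=\sum\nu_J\chi_J,\qquad\phi=(1-1/N)^{n(\ell_{j+1})}.$$
Let $\mathsf P^0$ be the law of the base transcript given $(Z,F)$. Summing out the unread positions gives
$$\mathsf P(\Pi,\text{no hit})=\mathsf P^0(\Pi)\,\phi,\qquad\mathsf Q(\Pi,\text{no hit})=\mathsf P^0(\Pi)\,\phi\,\mathbb E_JL_J.$$
By merging outcomes and by concavity of the square root, records without a hit contribute at least $\mathbb E[\phi\sqrt{L_J}]$ to $\mathbb E\,{\rm BC}(\mathsf P,\mathsf Q)$.

Given $\Pi$, the table is independent of $(\theta,J)$. Put $\omega_J=\mathsf u\cdot\mathbb E[\chi_J\mid\Pi,\theta,J]$. By Lemma 3.2 and $\phi\le1$, the contribution is at least
$$\mathbb E\phi-2\,\mathbb Eh^2(\nu_J,\mathsf u)-2\,\mathbb Eh^2(\omega_J,\mathsf u).$$

For records with a hit, couple the $\mathsf P$-run and the $\mathsf Q$-run until a marked sample of $\ell_{j+2},\dots,\ell_K$ is read. By (1), the $\mathsf P$-run has a hit with probability $1-\mathbb E\phi\le2\tau/(RN)=2\eta$. That run does not involve the later links. So, given the run and $\ell_{j+1}$, the coupling fails with probability at most $2K\eta$, again by (1). Records with a hit therefore contribute at least $1-\mathbb E\phi-4K\eta^2$. Altogether,
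$$\mathbb E[1-{\rm BC}(\mathsf P,\mathsf Q)]\le4K\eta^2+2\,\mathbb Eh^2(\nu_J,\mathsf u)+2\,\mathbb Eh^2(\omega_J,\mathsf u).\tag{5}$$

**Step 3: the samples are forgotten.** Fix $\Pi$. By (1), each position lies in $J$ with probability at most $2K/(RN)=2Kq^{-5}$. Lemma 3.1 and (4) give
$$\mathbb Eh^2(\nu_J,\mathsf u)\le4KMq^{-5}.\tag{6}$$

**Step 4: the relevant cells are unknown.** Again fix $\Pi$. Under both $\omega_J$ and $\mathsf u$, each position of $J$ on the tape of $\ell_i$ receives an independent uniform point $p\in x_i$. We say that it *probes* the cell $(p,x_{i-1})$. Its label is the content of that cell under $\omega_J$, and is independent and uniform under $\mathsf u$. Thus $h^2(\omega_J,\mathsf u)$ is the average, over the points, of the $h^2$-distance between these two laws of the labels.

We show that the learner cannot concentrate the probes on a small part of the table. Call a hub pair *light* if $n(\ell)\le q^{1/4}N$. For each hub put
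$$g(x)=q^{-2}\sum_{a:\,(x,a)\text{ light}}n(x,a).$$
Then $0\le g\le q^{1/4}$, and the mean $\mu$ of $g$ over hubs is at most $\tau/q^5=\eta$. Let $\bar g(p)$ be the mean of $g$ over the hubs through $p$. By (1), the expected number of probes of a cell $(p,x')$ from light tapes is at most
$$K\sum_{x\ni p}\ \sum_{a:\,(x,a)\text{ light}}\frac2{q^3R}\cdot\frac{n(x,a)}{Nq}=\frac{2K\bar g(p)}{q^5}.\tag{7}$$

For a uniform hub $x$, the polynomial values $x(t)$, $t\in\mathbb F_q$, are uniform and pairwise independent. The $q$ functions $\bar g(t,x(t))-\mu=\mathbb E[g-\mu\mid x(t)]$ are therefore projections of $g$ onto mutually orthogonal subspaces. Bessel's inequality gives
$$q\,\mathbb E_p(\bar g(p)-\mu)^2\le\mathbb Eg^2\le q^{1/2}.$$
Call $p$ *overloaded* if $\bar g(p)>2\eta$. Such a point has $\bar g(p)\le2(\bar g(p)-\mu)$. Hence $\mathbb E_p[\bar g(p)\mathbf 1[p\text{ overloaded}]]\le2q^{-1/4}$.

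We now exclude three events.

- One of $\ell_{j+2},\dots,\ell_K$ is not light. At most $Rq^{-1/4}$ hub pairs are not light, so this has probability at most $2Kq^{-1/4}$.
- Two positions of $J$ on one light tape receive the same point. This has probability at most $K(q^{1/4}N)^2N^{-2}q^{-1}=Kq^{-1/2}$.
- A position of $J$ on a light tape receives an overloaded point. By summing (7), this has probability at most $4Kq^{-1/4}$.

Let $D$ be the set of cells with non-overloaded points that are probed from light tapes. Different links probe cells with different hubs. So, outside the three events, the probed cells are distinct and form $D$. The $h^2$-distance between the labels is then at most ${\rm KL}({\rm law}(F_D\mid\Pi)\,\|\,\mathsf u)$.

By (7), each cell lies in $D$ with probability at most $4K\eta q^{-5}$. Apply Lemma 3.1, average over $\Pi$, and use (4):
$$\mathbb Eh^2(\omega_J,\mathsf u)\le14Kq^{-1/4}+4K\eta\,(3Mq^{-5}+\eta\log|\mathcal S|).\tag{8}$$
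Since $\log|\mathcal S|=O(\log H)$, substituting (6) and (8) in (5) proves the lemma. ∎

Theorem 1.1 now follows by comparing the real run with one in which the links appear one at a time.

*Proof of Theorem 1.1.* First let $\varepsilon=H/4$, and draw the instance from the prior. Group the windows into *phases* $0,1,\dots$. Phase $j<K$ ends after its first window containing a hit (a marked sample of $\ell_{j+1}$), or after $W$ windows if that comes sooner. Phase $K$ lasts to the end. In the *real run* all links are always active. In the *ideal run* only the links $\ell_i$ with $i\le j+1$ are active during phase $j$.

For $j<K$, the *$j$-frozen run* follows the ideal run until phase $j$ begins, and from then on keeps only $\ell_1,\dots,\ell_j$ active. It does not involve $\ell_{j+1},\dots,\ell_K$. It can be coupled to agree with the ideal run during phase $j$, up to the first hit.

**The real and ideal runs are close.** Apply Lemma 3.3 to the sequence consisting of the instance and the window records, with $\mathsf P$ the ideal law. Windows in phase $K$ contribute nothing.

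Fix $j<K$ and $i\le W$. Let $Z$ be the configuration of the $j$-frozen run $i-1$ windows after phase $j$ begins. If no window starts at such a time, let $Z$ be the initial configuration. Whenever the ideal run has an $i$-th window in phase $j$, that window starts from $Z$. So Lemma 3.4 bounds its expected contribution.

Sum over the $KW$ choices of $(j,i)$. Using $Mq^{-5}=O(mK\log H/H)$, $q\ge H^8$ and $K^5m\le H/\log^5H$, we may take
$$\Delta=O\Big(\frac{K^2\log H}W+\frac{K^3Wm\log H}H+\frac{K^2W}{H^2}\Big)=O\Big(\frac1{\log H}\Big).$$
Hence the joint laws of instance and output in the two runs are within $o(1)$ in total variation.

**The ideal run fails.** By (1) and the frozen run, phase $j$ occurs and contains a hit with probability at most $2W\tau/(RN)=1/64$. There are only $KW/2$ windows. So reaching phase $K-1$ requires hits in at least $K/2-1\ge K/4$ phases. By Markov's inequality this has probability at most $1/16$. Otherwise the output equals that of the $(K-1)$-frozen run, which does not involve $\ell_K$.

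Let $E$ be the event that the output is a policy with $\pi(x_K)=a_K$, or a vector that exceeds $H/2$ on exactly the hubs $x_0,\dots,x_K$. In the frozen run, $E$ has probability at most $N/q^2+1/(q^3-K)=o(1)$. It therefore has probability at most $1/16+o(1)$ in the real run.

By Lemma 2.1(a,b), success on a regular instance implies $E$. Averaging over the seed, some regular instance has success probability at most $1/10$.

For general $\varepsilon$, multiply the reward by $4\varepsilon/H\le1$. This rescales all values and does not change the task. By Lemma 2.1(c), we may take $\Lambda=16\cdot31N\le10\,m^{1/5}H^{4/5}\log H$. ∎

## 4 Problem-dependent algorithms

In this section we prove Theorems 1.2 and 1.3. Both use a one-sided form of the total variance argument of [AMK13].

**Lemma 4.1.** *Suppose $0\le f\le\alpha$, $g\ge0$ and $f-\gamma P^\pi f\le g$. Then*
$$\big\|G^\pi\sqrt{\gamma\sigma_f^\pi}\big\|_\infty\le\sqrt{2H\alpha\|G^\pi g\|_\infty}.$$

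*Proof.* We have
$$\gamma\sigma^\pi_f\le\gamma P^\pi f^2-(\gamma P^\pi f)^2=-(I-\gamma P^\pi)f^2+(f-\gamma P^\pi f)(f+\gamma P^\pi f).$$
Thus $G^\pi(\gamma\sigma_f^\pi)\le2\alpha G^\pi g$. The rows of $G^\pi/H$ are distributions, so Jensen's inequality finishes the proof. ∎

**The model-free algorithm.** We use the following result. It is the guarantee of the halving procedure of [CLZ26] (their Algorithm 1 and equation (1)), iterated from the constant vector $H$.

**Theorem 4.2** (restated from [CLZ26]). *For each constant $\kappa>0$, there is an algorithm with $\tilde O(A_{\rm tot}H)$ samples and $\tilde O(A_{\rm tot})$ space that, with probability $1-\delta$, returns a vector $U\ge\mathcal TU$ and a deterministic policy $\pi$ with $U-v^\pi\le\kappa H$.*

That paper assumes all states have equally many actions. To reduce to this case, replace each state by a reward-free binary tree whose leaves are its actions, all at depth $d=\lceil\log A_{\rm tot}\rceil$. Duplicate actions where needed, and use discount $\gamma^{1/(d+1)}$. At the roots, values and Bellman inequalities carry over after scaling by $\gamma^{d/(d+1)}\ge1/2$. The costs grow by polylogarithmic factors.

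The next lemma halves the error at any scale with the same additive cost. Its first step uses a quantile of batch means as a one-sided estimate, as in [CR26].

**Lemma 4.3.** *Given $U\ge\mathcal TU$ with $U-v^\star\le\alpha$, one can find, with probability $1-\delta$, a vector $U^+\ge\mathcal TU^+$ and a policy $\pi$ with $U^+-v^\pi\le\alpha/2$. This takes $\tilde O(A_{\rm tot}(H^2\bar\sigma^2\alpha^{-2}+H))$ samples and $\tilde O(A_{\rm tot})$ space.*

*Proof.* Put $e=U-v^\star\in[0,\alpha]$ and $c(s,a)=U(s)-r(s,a)-\gamma P_{s,a}U\ge0$. Every policy satisfies
$$U-v^\pi=G^\pi c^\pi,\qquad e-\gamma P^\pi e\le c^\pi.$$

*Estimating $c$.* Let $n=\lceil C(H^2\bar\sigma^2\alpha^{-2}+H)\rceil$ for a large constant $C$, and consider a batch of $n$ samples at one pair. The batch mean of $e$ is at least $P_{s,a}e-20\alpha/n$ with probability at least $0.45$. This follows from Chebyshev's inequality if $n\sigma_e\le100\alpha^2$, and otherwise from the Berry–Esseen theorem with constant $1/2$. The batch mean of $v^\star$ is within $5\bar\sigma/\sqrt n$ of its expectation with probability at least $0.96$.

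Put $t=5\bar\sigma/\sqrt n+20\alpha/n$. The batch mean of $U$ is then at least $P_{s,a}U-t$ with probability at least $0.41$. It exceeds $P_{s,a}U+3\sqrt{\sigma_U/n}$ with probability at most $1/9$. So, with probability $1-\delta/2$, the upper quartile $z$ of $O(\log(A_{\rm tot}/\delta))$ batch means lies between these two bounds at every pair.

Set $\hat c(s,a)=\max\{0,\,U(s)-r(s,a)-\gamma(z+t)\}$. Since $\sqrt{\sigma_U}\le\bar\sigma+\sqrt{\sigma_e}$,
$$0\le c-\hat c\le8\bar\sigma/\sqrt n+20\alpha/n+3\sqrt{\gamma\sigma_e/n}.$$
Apply Lemma 4.1 with $f=e$ and $g=c^\pi$. For large $C$, every policy satisfies
$$G^\pi(c-\hat c)^\pi\le(\alpha+\|U-v^\pi\|_\infty)/10.\tag{9}$$

*An auxiliary DMDP.* Let $B=42\alpha$ and $\vartheta=\min\{1,\hat c/B\}$. Give each pair reward $1-\vartheta$. Let it move to a new zero-reward absorbing state with probability $\vartheta$, and follow $P$ otherwise. We can simulate this DMDP, so Theorem 4.2 with $\kappa=1/420$ returns $U'$ and $\pi$ for it. Replacing $U'$ by $\min\{U',H\}$ preserves both guarantees.

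Let $v'$ be the auxiliary value of $\pi$. On the original states put $w=B(1-U'/H)\ge0$ and $w'=B(1-v'/H)\ge0$. The guarantees and the Bellman equation for $v'$ give
$$w(s)\le\hat c(s,a)+\gamma P_{s,a}w,\qquad w'\le w+\alpha/10,\qquad w'=B\vartheta^\pi+(1-\vartheta^\pi)\gamma P^\pi w'.$$

By the first relation and $\hat c\le c$, the vector $U^+=U-w$ satisfies $U^+\ge\mathcal TU^+$. Hence $U^+\ge v^\star$, so $w\le\alpha$ and $w'\le2\alpha$. The third relation now forces $\vartheta^\pi<1$, and gives
$$w'\ge(1-2\alpha/B)\,\hat c^\pi+\gamma P^\pi w'.$$
Therefore $G^\pi\hat c^\pi\le1.05\,w'\le w+\alpha/5$. Together with (9),
$$U-v^\pi\le w+\alpha/5+(\alpha+\|U-v^\pi\|_\infty)/10.$$
This first yields $\|U-v^\pi\|_\infty\le2\alpha$, and then $U^+-v^\pi\le\alpha/2$. ∎

*Proof of Theorem 1.2.* Start from $U=H$ and $\alpha=H$. Apply Lemma 4.3 repeatedly, halving $\alpha$ each time and dividing $\delta$ among the rounds, until $U^+-v^\pi\le\varepsilon$ is guaranteed. Since $v^\pi\le v^\star\le U^+$, both outputs are $\varepsilon$-optimal. Each of the logarithmically many rounds takes $\tilde O(A_{\rm tot}(\Lambda+H))$ samples. ∎

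**The model-based algorithm.** We combine the estimator of [PW21] with the leave-one-out argument of [AKY20].

*Proof of Theorem 1.3.* Store an odd number $k$ of batches of $n$ samples at each pair. Let $\hat\mu_{s,a}(v)$ be the median of the batch means of $v$. This is 1-Lipschitz in $\|\cdot\|_\infty$. For a fixed $v$, the Chebyshev and Hoeffding inequalities give, with probability at least $1-e^{-k/8}$,
$$|\hat\mu_{s,a}(v)-P_{s,a}v|\le2\sqrt{\sigma_v(s,a)/n}.\tag{10}$$
The map $v\mapsto\max_a\{r+\gamma\hat\mu(v)\}$ is a $\gamma$-contraction. Output its fixed point $\hat v\in[0,H]^{\mathcal S}$ and a policy $\pi$ attaining the maxima.

*Values.* Applying (10) to $v^\star$ at every pair shows that $e=\hat v-v^\star$ has $\|e\|_\infty\le\alpha:=2H\bar\sigma/\sqrt n$. So $n\ge4\Lambda$ suffices.

*Policies.* Let $v^{s,t}$ be the fixed point obtained when coordinate $s$ of the map is replaced by the constant $t$. It is independent of the samples at $s$ and is 1-Lipschitz in $t$. It equals $\hat v$ at $t=\hat v(s)$.

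Apply (10) at the actions of $s$ to $v^{s,t}$, for all $t\in[0,H]$ on a grid of spacing $\xi=\varepsilon/(24H)$. A logarithmic $k$ suffices for the union bound. The residual $\zeta=\hat v-r^\pi-\gamma P^\pi\hat v$ then satisfies
$$|\zeta|\le2\bar\sigma/\sqrt n+4\xi+2\sqrt{\gamma\sigma_e^\pi/n}.$$

Let $X=\|G^\pi|\zeta|\|_\infty$. Since $e-\gamma P^\pi e\le\zeta$, Lemma 4.1 applies to $f=e+\alpha\in[0,2\alpha]$ and $g=|\zeta|+\alpha/H$. It gives
$$X\le\alpha+4H\xi+4\sqrt{H\alpha(X+\alpha)/n}\le\alpha+4H\xi+\tfrac12(X+\alpha)+8H\alpha/n.$$
Therefore
$$v^\star-v^\pi=G^\pi\zeta-e\le4\alpha+8H\xi+16H\alpha/n.$$
As $\alpha=2\varepsilon\sqrt{\Lambda/n}$, this is at most $\varepsilon$ for some $n=O(1+\Lambda+\Lambda^{1/3}H^{2/3})$. ∎

**Variance under optimal actions only.** Finally, we justify our choice of parameter.

**Proposition 4.4.** *For $0<\varepsilon\le H/8$, there are two DMDPs with three pairs whose optimal actions are all deterministic, with the following property. Any algorithm with at most $H^2/(32\varepsilon)$ samples fails to return an $\varepsilon$-optimal policy for one of them with probability at least $3/8$.*

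*Proof.* One state is absorbing with reward 0. The other has two actions with reward 1. One action always stays put, and the other is absorbed with probability $p=8\varepsilon/H^2$. The two DMDPs differ in which is which. The wrong action loses $\gamma pH^2/(1+\gamma pH)\ge2\varepsilon$.

Consider the action chosen when no absorption is observed. It is wrong in one of the two DMDPs. In that DMDP, $1/(4p)$ samples show no absorption with probability at least $3/4$. Averaging over the seed and the two DMDPs gives the claim. ∎

## 5 Conclusion

We showed that the best additive term for model-free methods on bounded-variance DMDPs is $\tilde\Theta(A_{\rm tot}(1-\gamma)^{-1})$, and that methods which keep their samples can avoid it.

Our lower bound needs $\Lambda\ge H^{4/5}$, up to logarithms, and we do not claim that this threshold is optimal. Some threshold is necessary for values, since for polylogarithmic $\Lambda$ the algorithm of Theorem 1.3 is itself model-free. It remains open whether model-free methods need $H^{1-o(1)}$ samples per pair at $\Lambda=H^c$ for every $c>0$. It is also open whether adaptive sampling can improve the term $\Lambda^{1/3}H^{2/3}$ for policies.
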